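\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Wr}{Wr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Demographic Parity with equal group-wise risks\\ for every symmetric loss and any number of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

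\begin{document}
\maketitle

\begin{abstract}
Consider features $X\in\R^p$, a sensitive attribute $S\in\{1,\dots,K\}$ and a real target with regression function $f^*$. For $K=2$, Chzhen and Schreuder built a non-constant predictor $f(X)$ which is independent of $S$ and lies at the same mean squared distance from $f^*$ in both groups. We treat every $K$ and the stronger requirement
\[
f(X)\indep S\qquad\text{and}\qquad |f(X)-f^*(X)|\indep S,
\]
which equalizes the group-wise risks for all symmetric losses at once. For non-atomic features, a deterministic solution exists under a generic rank condition. When $f^*(X)$ has moments of all orders, we give a necessary and sufficient condition. If $f^*(X)$ is also non-atomic, then $(K-1)(K-2)/2$ polynomial losses decide whether all symmetric losses can be equalized; for three groups the squared loss alone decides it. We also give an exact formula for the best achievable risk and show that randomization does not lower it.
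\end{abstract}

\section{Introduction}

Group fairness in regression may concern the predictions or the errors. Demographic Parity is of the first kind, and equality of the risks across groups is of the second \citep{agarwal}. Either one is harder to enforce when Disparate Treatment is forbidden, that is, when the predictor cannot read the sensitive attribute. \citet{cs} showed that the three requirements are compatible for two groups and the squared loss. Their rule matches the positive and negative parts of the difference of the two feature distributions, so it is tied to the case of two groups. They left its risk optimality open.

Later work has clarified Demographic Parity on its own. \citet{dg} characterized the optimal predictor without Disparate Treatment for two groups, and \citet{lince} studied relaxed constraints. \citet{tch} compute approximately fair randomized predictors for several groups. A single map sending several measures to a common one is the subject of simultaneous optimal transport \citep{wz,sokolov}. These results do not constrain the errors. On the side of the errors, \citet{chi} and \citet{zhao} bound the gap between the risks of two groups by distances between the group distributions. \citet{gk} propose to compare whole error distributions and give a test for this criterion. We know of no result on the exact compatibility of Demographic Parity with equal risks for three or more groups, even for the squared loss.

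We determine when they are compatible, both for the squared loss and for all symmetric losses simultaneously. Our contributions are as follows. With three groups there are obstructions, and with four groups there are obstructions which the squared loss does not detect. Under a generic rank condition there are none, for any number of groups (Theorem~\ref{thm:exist}). When the regression function has all moments, every obstruction is a polynomial identity (Theorem~\ref{thm:char}). Our predictors are deterministic, thanks to a purification theorem which preserves the law of the prediction and the law of the error together (Theorem~\ref{thm:pure}). That theorem also yields the optimal risk under both constraints (Theorem~\ref{thm:risk}).

\paragraph{Organization} Section~\ref{sec:setup} states the problem and shows what goes wrong beyond two groups. Section~\ref{sec:main} contains the construction and the results. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss their scope, and Section~\ref{sec:proofs} contains the proofs.

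\paragraph{Notation} The Fourier transform is $\hat g(t)=\int e^{ity}g(y)\,dy$, and similarly for measures. For a function of $(x,y)$ it acts on $y$. The law of $X$ is $\mu$, and functions of $x$ are identified when they agree $\mu$-almost everywhere. We regard $L^2(\mu;\C)$ as a \emph{real} Hilbert space with $\scal{a}{b}=\Real\int a\bar b\,d\mu$. Spans and linear independence are over $\R$ unless stated otherwise. We write $E[t]$ for the polynomials in $t$ with coefficients in a vector space $E$.

\section{Setup and goal}\label{sec:setup}

Let $K\ge2$, let $p_s=\mathbb P(S=s)>0$, and let $\mu_s$ be the law of $X$ given $S=s$. The target $Y$ is integrable and $f^*(x)=\E[Y\mid X=x]$. Put
\[
\rho_s=\frac{d\mu_s}{d\mu},\qquad V=\Span\{\rho_s-1:\ 1\le s\le K\}.
\]
Since $\sum_sp_s\rho_s=1$, the space $V$ has dimension at most $K-1$, and its elements are bounded and have mean zero. An integrable function $g$ has the same mean in all groups if and only if $\int gv\,d\mu=0$ for every $v\in V$.

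A \emph{predictor} is a random variable $\hY$ drawn, given $X=x$, from a Markov kernel $\pi_x$, conditionally independently of $(S,Y)$. We identify it with the law $\pi$ of $(X,\hY)$. It is \emph{deterministic} if $\hY=f(X)$ for a measurable $f:\R^p\to\R$. Thus all our predictors avoid Disparate Treatment. Following \citet{cs}, we measure errors against $f^*$ and write $\risk(\hY)=\E(\hY-f^*(X))^2$.

\begin{definition}
A predictor satisfies \emph{Demographic Parity} (DP) if $\hY\indep S$. It satisfies \emph{Equality of Group-Wise Risks} (EGWR) if $\E[(\hY-f^*(X))^2\mid S=s]$ does not depend on $s$.
\end{definition}

\begin{definition}
A predictor satisfies \emph{Error Parity} (EP) if $|\hY-f^*(X)|\indep S$. Equivalently, $\E[\ell(\hY-f^*(X))\mid S=s]$ does not depend on $s$ for any even Borel loss $\ell\ge0$. We call a predictor \emph{fair} if it satisfies DP and EP.
\end{definition}

EP is the criterion of \citet{gk} for absolute errors, with $f^*(X)$ in place of $Y$. It implies their criterion when $Y-f^*(X)$ is symmetric and independent of $(X,S)$. The absolute value cannot be dropped in general, because DP and parity of the signed errors force $f^*$ to have equal group means when $\hY$ is integrable.

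The following examples show three effects which are absent for two groups.

\begin{example}[Three groups]\label{ex:three}
Let $f^*(x)=x$ on $[-1,1]$, let $\nu$ be the uniform law, and let $P(x)=(3x^2-1)/2$. Give the groups the densities $1$, $1+P/2$ and $1+xP/2$ with respect to $\nu$. If $f\in L^2$ satisfies DP, then $\int f^2P\,d\nu=\int fxP\,d\nu=0$. The risk in the second group therefore exceeds the risk in the first by
\[
\frac12\int(f-x)^2P\,d\nu=\frac12\int x^2P\,d\nu=\frac1{15}.
\]
So no such $f$ satisfies EGWR.
\end{example}

\begin{example}[Four groups]\label{ex:four}
Now let $P$ be the Legendre polynomial of degree four, and take the densities $1$ and $1+x^jP/2$ for $j=0,1,2$. Proposition~\ref{prop:quad} below shows that DP and EGWR are compatible. However,
\[
(y-x)^4P-2(y-x)^2x^2P=y^4P-4y^3xP+4y^2x^2P-x^4P .
\]
Put $y=f(x)$ with $f\in L^4$ and integrate. If $f$ satisfied DP and equalized both the squared and the quartic risks, we would get $\int x^4P\,d\nu=0$, which is false.
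\end{example}

\begin{example}[No bounded solution]\label{ex:bounded}
Let $\mu_s$ be uniform on $[3s,3s+1]$ for $s=1,2,3$, and let $f^*(x)=x$. Suppose that $\hY$ is bounded and satisfies DP, and let $[c-h,c+h]$ be the convex hull of its support. The essential supremum of the absolute error in group $s$ is within $1/2$ of $h+|3s+1/2-c|$. Two of these three numbers differ by $3$, so EP fails. In particular, no average of quantile functions of $f^*$ can be fair here.
\end{example}

\medskip
\noindent\textbf{Main question:} For which laws of $(X,S,Y)$ is there a non-constant deterministic fair predictor, and how small can its risk be?

\paragraph{Two groups: a reminder} Let $\mu^\pm$ be the Jordan components of $\mu_1-\mu_2$, normalized to mass one, and let $F_\pm$ be the distribution function of $f^*$ under $\mu^\pm$. \citet[Propositions 3.3 and 3.4]{cs} assume that these two laws are non-atomic with finite second moments. They prove DP and EGWR for
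\[
f_{\rm CS}=\tfrac12(F_+^{-1}+F_-^{-1})\circ F_\pm\circ f^*\ \text{ on }\{\pm(\rho_1-\rho_2)>0\},\qquad f_{\rm CS}=f^*\ \text{ elsewhere}.
\]
The errors of $f_{\rm CS}$ under $\mu^+$ and $\mu^-$ have mirror-image laws, so this rule also satisfies EP. The difficulty in the existence question thus begins at $K=3$.

\section{Description of the predictors}\label{sec:main}

\paragraph{Fourier reformulation} Fairness consists of infinitely many constraints, but only finitely many of them involve a given frequency. Define
\[
c_t(x)=\int e^{ity}\pi_x(dy),\qquad W_t=V+iV+e^{itf^*}V .
\]

\begin{lemma}\label{lem:fourier}
A predictor is fair if and only if $c_t\perp W_t$ for every $t\in\R$.
\end{lemma}
\begin{proof}
The characteristic function of $\hY$ in group $s$ is $\int c_t\rho_s\,d\mu$. Hence DP means $c_t\perp V+iV$ for all $t$. The law of the absolute error in group $s$ is determined by its cosine transform, which is $\scal{c_t}{e^{itf^*}\rho_s}$. Hence EP means $c_t\perp e^{itf^*}V$ for all $t$.
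\end{proof}

Adding independent symmetric noise multiplies $c_t$ by a real number, so it preserves fairness.

\paragraph{Prediction rules} We start from the prediction $f^*/2$ and correct its characteristic function at low frequencies. Let $(w_j(t))_j$ be a suitable basis of $W_t$, and let $(w_j^\sharp(t))_j$ be a dual family supported on a set where $f^*$ is bounded. For an even probability density $q$ such that $\hat q$ is supported near zero, define $k(x,y)$ by
\begin{equation}\label{eq:rule}\tag{$*$}
\hat k(x,t)=\hat q(t)\,\frac{m_t(x)+\overline{m_{-t}(x)}}2,\qquad
m_t=e^{itf^*/2}-\sum_j\scal{e^{itf^*/2}}{w_j(t)}\,w_j^\sharp(t).
\end{equation}
The orthogonality in Lemma~\ref{lem:fourier} then holds by design. The work lies in making $k(x,\cdot)$ a probability density and in removing the randomization. We state the latter result first.

\begin{assumption}\label{ass}
The law $\mu$ of $X$ has no atoms.
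\end{assumption}

\begin{theorem}[Purification]\label{thm:pure}
Let Assumption~\ref{ass} hold. Let $\hY$ be any predictor, $r\ge1$ and $\varepsilon>0$. There are a measurable $f:\R^p\to\R$ and a symmetric random variable $\xi$ with a density, independent of $(X,S,\hY)$ and with $\E|\xi|^r\le\varepsilon$, such that conditionally on each event $\{S=s\}$,
\[
f(X)\overset d=\hY+\xi\qquad\text{and}\qquad f(X)-f^*(X)\overset d=\hY+\xi-f^*(X).
\]
In particular, $f(X)$ has a density, and $f$ is fair if $\hY$ is fair.
\end{theorem}

The classical purification theorem of \citet{dww} preserves finitely many integrals, and \citet{sokolov} preserves a common output law. Here the error laws are preserved as well. The features need not contain any spare randomness: the result applies when $p=1$ and $f^*(x)=x$.

\paragraph{Existence of fair rules} Examples~\ref{ex:three} and~\ref{ex:four} both violate the rank condition
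\begin{equation}\label{eq:R}\tag{R}
v\in V\ \text{ and }\ f^*v\in V\quad\Longrightarrow\quad v=0 .
\end{equation}

\begin{theorem}[Existence]\label{thm:exist}
Let Assumption~\ref{ass} hold, and suppose that $K=2$ or that \eqref{eq:R} holds. For every $r\ge1$ with $f^*\in L^r(\mu)$, there is a fair deterministic predictor $f\in L^r(\mu)$ such that $f(X)$ has a density.
\end{theorem}

The value $r=1$ is always allowed, and $r=2$ gives EGWR with finite risks. Atoms which have the same mass in every group are harmless: keep $f=f^*$ on them and apply the theorem to the conditional laws on the complement. The assumption of \citet{cs} permits no other atoms, so all their distributions are covered.

Condition \eqref{eq:R} holds in Example~\ref{ex:bounded}. It also holds for any number of non-degenerate Gaussian groups and any non-constant polynomial $f^*$. Indeed, distinct Gaussian densities are linearly independent over the polynomials, as one sees by comparing their decay along a generic line.

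More generally, under Assumption~\ref{ass}, condition \eqref{eq:R} holds for an open dense set of $f^*\in L^2(\mu)$. To see this, take a basis $(v_j)$ of $V$. The condition says that the Gram determinant of $(v_j,f^*v_j)_j$ is non-zero. This determinant is a continuous polynomial in $f^*$, and it is non-zero at all late terms of an orthonormal sequence of $\pm1$-valued functions.

When \eqref{eq:R} fails, the answer depends on identities like the one in Example~\ref{ex:four}.

\begin{definition}
A \emph{relation of order $n$} is a polynomial in $y$ of the form
\[
F(y)=\sum_{j=1}^n(y-f^*)^{2j}v_j,\qquad v_1,\dots,v_n\in V,
\]
in which the coefficients of $y,y^2,\dots,y^{2n}$ all belong to $V$. We allow $v_n=0$. Condition $(\mathrm C_n)$ holds if $\int F(0)\,d\mu=0$ for every relation of order $n$.
\end{definition}

Each $(\mathrm C_n)$ is a finite-dimensional linear condition. For instance, $(\mathrm C_1)$ says that $\int(f^*)^2v\,d\mu=0$ whenever $v$ and $f^*v$ both lie in $V$.

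\begin{theorem}[Characterization]\label{thm:char}
Let Assumption~\ref{ass} hold and let $f^*(X)$ have moments of all orders. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a fair predictor, possibly randomized and not integrable.
\item[(b)] For every $r\ge1$ there is a fair deterministic $f\in L^r(\mu)$ such that $f(X)$ has a density.
\item[(c)] Condition $(\mathrm C_n)$ holds for every $n$.
\end{enumerate}
Suppose also that $f^*(X)$ has no atoms and $K\ge3$, and put $n_K=(K-1)(K-2)/2$. Then these statements are equivalent to each of the following.
\begin{enumerate}
\item[(d)] Some predictor with a finite moment of order $2n_K$ satisfies DP and equalizes the group-wise risks for the losses $u^2,u^4,\dots,u^{2n_K}$.
\item[(e)] Condition $(\mathrm C_{n_K})$ holds.
\end{enumerate}
\end{theorem}

For three groups $n_K=1$. So if DP is compatible with equal finite squared risks, it is compatible with equal risks for all symmetric losses at once. Example~\ref{ex:four} shows that this is false for four groups. For the squared loss alone the answer is elementary.

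\begin{proposition}\label{prop:quad}
Let Assumption~\ref{ass} hold and let $f^*\in L^2(\mu)$. A non-constant $f\in L^2(\mu)$ satisfying DP and EGWR exists if and only if $(\mathrm C_1)$ holds.
\end{proposition}

\paragraph{Optimal risk} The density $q$ in \eqref{eq:rule} may be very wide, and we do not claim that this particular rule is accurate. However, Theorem~\ref{thm:pure} applies to every fair predictor, including the best one.

\begin{theorem}[Optimal risk]\label{thm:risk}
Let Assumption~\ref{ass} hold and let $f^*\in L^2(\mu)$. The infimum of $\risk$ over fair deterministic predictors equals its infimum $\risk^*$ over all fair predictors, with $\inf\emptyset=\infty$. Moreover,
\[
\risk^*=\sup_{(a_s,b_s)}\int\inf_{y\in\R}\Big\{(y-f^*(x))^2+\sum_{s=1}^K(\rho_s(x)-1)\big[a_s(y)+b_s(|y-f^*(x)|)\big]\Big\}\,\mu(dx),
\]
where the supremum is over bounded continuous functions. The value $\risk^*$ is finite if $K=2$ or \eqref{eq:R} holds. Whenever it is finite, a possibly randomized fair predictor attains it.
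\end{theorem}

\section{Discussion and open questions}\label{sec:disc}

The rule $f_{\rm CS}$ can miss $\risk^*$ by an arbitrarily large factor. Write $U_I$ for the uniform law on $I$, and take
\[
\mu_1=(1-\varepsilon)U_{[1,3]}+\varepsilon U_{[0,2]},\qquad
\mu_2=(1-\varepsilon)U_{[1,3]}+\varepsilon U_{[2,4]},\qquad f^*(x)=x-\ind_{x\ge2}.
\]
Then $f^*$ is uniform on $[0,2]$ under $\mu^+$ and on $[1,3]$ under $\mu^-$. So $f_{\rm CS}=f^*\pm1/2$, and its risk is $1/4$. The predictor $f(x)=1+x-\lfloor x\rfloor$ is uniform on $[1,2]$ in both groups. In each group its absolute error is $1$ with probability $\varepsilon/2$ and $0$ otherwise. Thus $f$ is fair and has risk $\varepsilon/2$.

Our results concern a known distribution and say nothing about estimation. Unlike $f_{\rm CS}$, our deterministic predictors have no closed form: they come from a Baire category argument, and we prove no regularity for them. The objection of \citet{cs}, that group-level guarantees can hide poor treatment of individuals, applies to them too. Example~\ref{ex:bounded} adds to it, since there every fair predictor makes arbitrarily large errors although $f^*$ is bounded.

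Three questions remain. The number $n_K$ is optimal for $K=3$ by Example~\ref{ex:three}, but we do not know the optimal number for larger $K$. We do not know when $\risk^*$ is attained by a deterministic predictor. Finally, we have no full characterization when \eqref{eq:R} fails and $f^*(X)$ has only finitely many moments.

\section{Conclusion}\label{sec:concl}

For non-atomic features and a generic regression function, one deterministic function of the features equalizes both the law of the prediction and the law of the absolute error across any finite number of groups. When all moments exist, the exceptions are exactly those given by polynomial relations. Deterministic fair predictors come arbitrarily close to the best risk of randomized ones.

\section{Omitted proofs}\label{sec:proofs}

Throughout, $Z$ stands for the function $f^*$. Given $r\ge1$, fix an integer $N>r+1$ and put $\omega(y)=(1+|y|)^{-N}$. Then
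\begin{equation}\label{eq:peetre}
\omega(y)\omega(u)\le\omega(y-u)\le\omega(y)/\omega(u).
\end{equation}
Fix an even, strictly positive Schwartz function $\psi$ such that $\hat\psi$ has compact support and $(1+|y|)\psi(y)\le1/2$. To obtain one, square the Fourier transform of a non-zero even real $C_c^\infty$ function, convolve with a Gaussian, and multiply by a small constant.

Let $\varphi$ be the probability density proportional to $\psi*\omega$, and put $\varphi_\sigma(y)=\varphi(y/\sigma)/\sigma$. The density $\varphi$ is even and $\hat\varphi$ has compact support. By \eqref{eq:peetre}, $C^{-1}\omega\le\varphi\le C\omega$ and $|\varphi'|\le C\omega$. So $\varphi$ has a finite $r$-th moment, and there is $C_0$ such that, for all $\sigma\ge1$,
\begin{equation}\label{eq:shift}
\varphi_\sigma(y-u)\le C_0(1+|u|)^N\varphi_\sigma(y),\qquad
|\varphi_\sigma(y-u)-\varphi_\sigma(y)|\le\frac{C_0}{\sigma}(1+|u|)^{N+1}\varphi_\sigma(y).
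\end{equation}

We give predictors the weak topology of probability measures on $\R^p\times\R$. They all have first marginal $\mu$, and $C_b(\R^p)$ is dense in $L^1(\mu)$. Therefore
\begin{equation}\label{eq:cont}
\pi\mapsto\int a(x)b(y)\,d\pi\quad\text{is continuous for all }a\in L^1(\mu),\ b\in C_b(\R).
\end{equation}

\paragraph{Regular bases} The dimension of $W_t$ can drop at isolated frequencies, notably at $t=0$. The next lemma repairs this by the division procedure familiar from the local Smith form of analytic matrices.

\begin{lemma}\label{lem:basis}
Let $E_0,E_1$ be finite-dimensional real subspaces of $L^\infty(\mu;\C)$. Put $U_t=E_0+e^{itZ}E_1$ and $d=\max_t\dim U_t$, and let $t_0\in\R$. There are functions $w_1,\dots,w_d$ of the form
\begin{equation}\label{eq:form}
w(t)=(t-t_0)^{-m}\big(a(t)+e^{itZ}b(t)\big),\qquad a\in E_0[t],\ b\in E_1[t],
\end{equation}
with a removable singularity at $t_0$ for almost every $x$, a set $B=\{|Z|\le M\}$ and $\delta>0$ such that:
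\begin{enumerate}
\item[(i)] the $w_j(t)$ are linearly independent on $B$ for $|t-t_0|\le\delta$;
\item[(ii)] the $w_j(t)$ span $U_t$ for $0<|t-t_0|\le\delta$;
\item[(iii)] $|\partial_t^nw_j(t)|\le C_n(1+|Z|)^{m+n}$ for $|t-t_0|\le\delta$ and all $n\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions \eqref{eq:form} with removable singularity form a real vector space. They satisfy (iii) by Taylor's formula, and on each set $\{|Z|\le M\}$ they are analytic in $t$ with values in $L^\infty$. Also, a finite independent family of functions is independent on $\{|Z|\le M\}$ for large $M$, because its spaces of linear relations on these sets decrease to $\{0\}$.

Start with $d$ functions of the form $a$ or $e^{itZ}b$, with $a\in E_0$ and $b\in E_1$, which are independent for some value of $t$. For large $M_0$, their Gram determinant on $\{|Z|\le M_0\}$ is analytic and not identically zero. It thus vanishes to a finite order at $t_0$. If the $w_j(t_0)$ are dependent on $\R^p$, make a constant invertible change of the family so that $w_1(t_0)=0$, and replace $w_1$ by $w_1/(t-t_0)$. This lowers the order by two. After finitely many steps the $w_j(t_0)$ are therefore independent. They are then independent on some $B$, and (i) follows by continuity. For $t\ne t_0$ we have $w_j(t)\in U_t$ and $\dim U_t\le d$, so (i) implies (ii).
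\end{proof}

\paragraph{Purification} We use the Baire category method from the theory of differential inclusions, in the continuity-point form of \citet{kirchheim} and \citet{dls}. See \citet{mn} for a Baire category proof of Lyapunov's theorem. What is specific to our setting is the exact correction of the oscillations in Step~3.

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
\emph{Step 1: reduction.} Let $\xi$ have density $\varphi_\sigma$, with $\sigma>0$ so small that $\E|\xi|^r\le\varepsilon$. Let $k_0(x,\cdot)$ be the conditional density of $\hY+\xi$. Its Fourier transform is supported in a compact set independent of $x$. By \eqref{eq:peetre}, $k_0(x,y)\ge c(x)\omega(y)$ for a measurable function $c>0$.

Partition $\R^p$ into countably many Borel sets on each of which $|Z|$ and $1/c$ are bounded. It suffices to match the required laws on each set of positive measure and then sum. So we replace $\mu$ by its normalized restriction to one such set, keeping the functions $\rho_s$. From now on $Z$ is bounded and $c$ is constant.

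Let $E$ be the complex span of the $\rho_s$, and put $U_t=E+e^{itZ}E$. Let $\mathcal P$ be the set of predictors such that $c_t-\hat k_0(\cdot,t)\perp U_t$ for all $t$. These are exactly the predictors whose predictions and signed errors have the required laws under every weight $\rho_s$. The set $\mathcal P$ is closed by \eqref{eq:cont}. Its elements have fixed marginals because $1\in E$, so $\mathcal P$ is compact and metrizable. We must find a deterministic element of $\mathcal P$.

Call $\pi\in\mathcal P$ \emph{regular} if $\pi_x$ has a density $k(x,\cdot)$ such that $k\ge c\,\omega$ and $\hat k(x,t)=0$ for $|t|>T$, where the constants $c,T>0$ depend only on $\pi$. By Fourier inversion such a $k$ is bounded. Let $\mathcal K$ be the closure of the set of regular elements. It is compact, and it is non-empty because $k_0$ is regular.

For a predictor $\pi$ define
\[
\alpha_j^\pi(x)=\int y^j\psi(y)\,\pi_x(dy)\quad(j=0,1),\qquad
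g_\pi(x,y)=\psi(y)\big(\alpha^\pi_0(x)y-\alpha^\pi_1(x)\big).
\]
Put $A(\pi)=(\alpha_0^\pi,\alpha_1^\pi)\in L^2(\mu)^2$ and $D(\pi)=\int g_\pi^2\,d\pi$. We have $|\alpha_j^\pi|\le1/2$, $|g_\pi|\le1/2$ and $\int g_\pi(x,y)\,\pi_x(dy)=0$. If $D(\pi)=0$, then $\pi$ is deterministic, with $f=\alpha^\pi_1/\alpha^\pi_0$.

\emph{Step 2: smooth projections.} Let $\Pi_t$ be the limit, as $t'\to t$ with $t'\ne t$, of the orthogonal projection onto $U_{t'}$. By Lemma~\ref{lem:basis} the limit exists. In a neighbourhood of any $t_0$ it is given by
\begin{equation}\label{eq:proj}
\Pi_ta=\sum_{j,l}(G(t)^{-1})_{jl}\,\scal{a}{w_l(t)}\,w_j(t),
\end{equation}
where the $w_j$ are smooth with values in $L^\infty(\mu;\C)$ and $G$ is their Gram matrix. By continuity, the range of $\Pi_t$ contains $U_t$. Since $U_{-t}$ is the complex conjugate of $U_t$, we have $\Pi_{-t}\bar a=\overline{\Pi_ta}$.

\emph{Step 3: perturbation.} We claim that every regular $\pi$ is a limit of regular $\pi^m$ with
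\begin{equation}\label{eq:gain}
\liminf_m\|A(\pi^m)-A(\pi)\|\ge D(\pi).
\end{equation}
Let $k$ be the density of $\pi$ and put $u=kg_\pi$. Then $|u|\le k/2$, and $u$ decays faster than any power of $|y|$, uniformly in $x$. Hence $t\mapsto\hat u(\cdot,t)$ is smooth with values in $L^\infty$. It vanishes at $t=0$. It has compact support, because $\hat k$ and $\hat\psi$ do.

Since $\mu$ has no atoms, there is an orthonormal sequence $(\zeta_m)$ of $\pm1$-valued functions in $L^2(\mu)$. Define $h_m$ and $k_m$ by
\[
\hat h_m(\cdot,t)=\Pi_t\big(\zeta_m\hat u(\cdot,t)\big),\qquad k_m=k+\zeta_mu-h_m .
\]
By the symmetry in Step~2, $h_m$ is real. The sequence $\zeta_m$ tends weakly to zero, so its pairings tend to zero uniformly on compact subsets of $L^2(\mu)$. Thus $\scal{\zeta_m\hat u(\cdot,t)}{w_l(t)}$ and all its $t$-derivatives tend to zero locally uniformly. Cover the support of $\hat u$ by finitely many neighbourhoods on which \eqref{eq:proj} holds. We find that $\hat h_m$ and its first $N$ derivatives in $t$ tend to zero uniformly in $(x,t)$, with a fixed compact support in $t$. By Fourier inversion,
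\[
|h_m(x,y)|\le\eta_m\,\omega(y),\qquad\text{where }\eta_m\to0 .
\]
Hence $k_m\ge c\,\omega/4$ for large $m$. Moreover, $\hat k_m-\hat k=(I-\Pi_t)(\zeta_m\hat u)$ has compact support, vanishes at $t=0$, and is orthogonal to $U_t$. So $k_m$ defines a regular $\pi^m\in\mathcal P$ for large $m$. Since $\zeta_m\to0$ weakly and $\eta_m\to0$, we have $\pi^m\to\pi$. Finally,
\[
\alpha_0^\pi(\alpha_1^{\pi^m}-\alpha_1^\pi)-\alpha_1^\pi(\alpha_0^{\pi^m}-\alpha_0^\pi)
=\int g_\pi\,(k_m-k)\,dy=\zeta_m\int g_\pi^2\,k\,dy+O(\eta_m).
\]
Taking $L^1(\mu)$ norms gives \eqref{eq:gain}.

\emph{Step 4: a point of continuity.} By \eqref{eq:cont}, $A$ is continuous into the weak topology of $L^2(\mu)^2$. So $\|A\|$ is lower semicontinuous on $\mathcal K$, and by Baire's theorem it has a point of continuity $\pi^\circ\in\mathcal K$. Weak convergence together with convergence of norms implies strong convergence, so $A|_{\mathcal K}$ is norm-continuous at $\pi^\circ$. We have
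\[
\Big|D(\pi)-\int g_{\pi^\circ}^2\,d\pi\Big|\le\|A(\pi)-A(\pi^\circ)\|,
\]
and the integral is continuous in $\pi$ by \eqref{eq:cont}. Thus $D|_{\mathcal K}$ is also continuous at $\pi^\circ$.

Take regular $\pi^n\to\pi^\circ$. Step~3 provides regular $\tilde\pi^n$ at distance at most $1/n$ from $\pi^n$, with $\|A(\tilde\pi^n)-A(\pi^n)\|\ge D(\pi^n)-1/n$. Both sequences converge to $\pi^\circ$, so the left side tends to zero. Therefore $D(\pi^\circ)=0$, and $\pi^\circ$ is deterministic.
\end{proof}

\paragraph{The randomized rule} We next choose $q$ so that \eqref{eq:rule} defines a Markov kernel. Call a finite complex measure $\beta$ on $\R$ \emph{balanced} if $\beta(\R)=0$ and $\int|u|^r\,d|\beta|<\infty$.

\begin{lemma}\label{lem:noise}
Let $\beta_1,\dots,\beta_d$ be balanced and let $\eta,\delta>0$. There is an even probability density $q$ with finite $r$-th moment such that $\hat q$ vanishes outside $[-\delta,\delta]$ and
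\[
|\beta_j*q|\le\eta\,q\quad\text{for all }j,\qquad q(y-u)\le C_0(1+|u|)^Nq(y).
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be the sum of the measures $|\beta_j|$ and their reflections. Let $\lambda_R$ be its restriction to $\{|u|>R\}$, with $R$ so large that $\lambda_R(\R)\le\eta/6$. Let $\theta$ be the probability measure proportional to $\sum_{n\ge0}(3\lambda_R/\eta)^{*n}$. The $n$-th term has mass at most $2^{-n}$ and $r$-th moment $O(n^r2^{-n})$. Thus $\theta$ is well defined, is symmetric, and has a finite $r$-th moment. It satisfies $\lambda_R*\theta\le(\eta/3)\theta$.

Put $q=\varphi_\sigma*\theta$ with $\sigma\ge1$. It inherits both inequalities in \eqref{eq:shift}, and $\lambda_R*q\le(\eta/3)q$. Since $\beta_j(\R)=0$,
\[
|\beta_j*q(y)|\le\int|q(y-u)-q(y)|\,\lambda(du)
\le\Big(\frac{C_0(1+R)^{N+1}\lambda(\R)}{\sigma}+\frac\eta3+\frac\eta6\Big)q(y).
\]
A large $\sigma$ gives both the required bound and the condition on $\hat q$.
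\end{proof}

\begin{lemma}\label{lem:rule}
Let $Z\in L^r(\mu)$. Let $w_1,\dots,w_d$, $B$ and $\delta$ satisfy the conclusions of Lemma~\ref{lem:basis} for $U_t=W_t$ and $t_0=0$. Suppose that there are balanced measures $\beta_j$ with
\[
\scal{e^{itZ/2}}{w_j(t)}=\hat\beta_j(t)\qquad\text{for }0<|t|\le\delta .
\]
Then there is a fair predictor with finite $r$-th moment.
\end{lemma}
\begin{proof}
Let $G(t)$ be the Gram matrix of the $w_j(t)$ on $B$, and put $w_j^\sharp=\ind_B\sum_l(G^{-1})_{jl}w_l$. Then $\scal{w_j^\sharp}{w_l}=\ind_{j=l}$. So the function $m_t$ in \eqref{eq:rule} is orthogonal to $W_t$ for $0<|t|\le\delta$. The same holds for $\overline{m_{-t}}$, because $W_{-t}$ is the conjugate of $W_t$.

Take $\chi\in C_c^\infty(-\delta,\delta)$ equal to one on $[-\delta/2,\delta/2]$, and define $\kappa_j$ by $\hat\kappa_j(\cdot,t)=\chi(t)w_j^\sharp(t)$. All $t$-derivatives of $\hat\kappa_j$ are bounded uniformly in $x$. Hence $|\kappa_j(x,u)|\le C\ind_B(x)(1+|u|)^{-N-2}$. Take $q$ from Lemma~\ref{lem:noise} with parameters $\eta$ and $\delta/2$, and set
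\[
k(x,y)=q\big(y-Z(x)/2\big)-\Real\sum_j\big(\kappa_j(x,\cdot)*\beta_j*q\big)(y).
\]
For $0<|t|\le\delta/2$ the Fourier transform of $k$ is \eqref{eq:rule}. It vanishes for $|t|>\delta/2$ and equals one at $t=0$. So $\hat k(\cdot,t)\perp W_t$ for all $t$.

By the two bounds in Lemma~\ref{lem:noise}, and since $|Z|\le M$ on $B$, the correction term has absolute value at most
\[
C'\eta\,\ind_B(x)\,q(y)\le C''\eta\,q\big(y-Z(x)/2\big).
\]
Here $C''$ does not depend on $\eta$. For small $\eta$, the function $k(x,y)$ therefore lies between $\frac12q(y-Z(x)/2)$ and $\frac32q(y-Z(x)/2)$. It thus defines a predictor with finite $r$-th moment, which is fair by Lemma~\ref{lem:fourier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Theorem~\ref{thm:pure}, it suffices to find a fair predictor with finite $r$-th moment.

Assume \eqref{eq:R}, and let $(v_j)$ be a basis of $V$. Consider the functions
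\[
v_j,\qquad iv_j,\qquad \frac{e^{itZ}-1}{t}\,v_j .
\]
They span $W_t$ for $t\ne0$. At $t=0$ they equal $v_j$, $iv_j$ and $iZv_j$, which are independent by \eqref{eq:R}. So they satisfy the conclusions of Lemma~\ref{lem:basis} for suitable $B$ and $\delta$. Their pairings with $e^{itZ/2}$ are, respectively,
\[
\int v_j\cos(tZ/2)\,d\mu,\qquad\int v_j\sin(tZ/2)\,d\mu,\qquad
\frac1t\Real\int\big(e^{-itZ/2}-e^{itZ/2}\big)v_j\,d\mu=0 .
\]
The first two are Fourier transforms of complex linear combinations of the images of $v_j\mu$ under $\pm Z/2$. These images are balanced, because $v_j$ is bounded with mean zero and $Z\in L^r(\mu)$. So Lemma~\ref{lem:rule} applies.

If $K=2$ and \eqref{eq:R} fails, then $V=\R v$ and $Zv=av$ for some $a\in\R$. Hence $\int g(Z)v\,d\mu=g(a)\int v\,d\mu=0$ for every bounded Borel $g$. In this case $f^*$ itself is fair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
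Given a relation $F$ of order $n$, put $v(t)=\sum_{j=1}^n(2j)!\,t^{2n-2j}v_j$. For $0\le l\le2n$, the coefficient of $t^{2n-l}$ in $e^{-tZ}v(t)$ is
\[
\sum_{j:\,2j\ge l}\frac{(2j)!}{(2j-l)!}(-Z)^{2j-l}v_j=F^{(l)}(0).
\]
This lies in $V$ when $l\ge1$. So, as power series in $t$,
\begin{equation}\label{eq:series}
e^{-tZ}v(t)=u(t)+t^{2n}F(0)+O(t^{2n+1})\qquad\text{with }u\in V[t].
\end{equation}

\emph{(b) implies (a)} trivially.

\emph{(a) implies (c).} The polynomial $v$ is even, so $e^{itZ}v(-it)-u(-it)\in W_t$ for real $t$. By \eqref{eq:series} and Taylor's formula, for $|t|\le1$ this function differs from $(-1)^nt^{2n}F(0)$ by at most $C|t|^{2n+1}(1+|Z|)^{2n+1}$. By Lemma~\ref{lem:fourier}, it is orthogonal to $c_t$ for a fair predictor. Divide by $t^{2n}$ and let $t\to0$. Since $|c_t|\le1$ and $c_t\to1$ pointwise, dominated convergence gives $\int F(0)\,d\mu=0$.

\emph{(c) implies (b).} Apply Lemma~\ref{lem:basis} to $W_t$ at $t_0=0$. Each basis function has the form
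\[
w(t)=t^{-m}\big(a_1(t)+ia_2(t)+e^{itZ}b(t)\big),\qquad a_1,a_2,b\in V[t].
\]
For any $y\in\R$ we have $\Real w(0)=\lim_{t\to0}\Real(e^{-ity}w(t))$. So $\Real w(0)$ is the coefficient of $t^m$ in
\[
a_1(t)\cos(ty)+a_2(t)\sin(ty)+b(t)\cos\big(t(y-Z)\big).
\]
That coefficient has the form $H(y)+F(y)$, where $H\in V[y]$ and $F(y)=\sum_{j=1}^n(y-Z)^{2j}v_j$ with $v_j\in V$. The sum does not depend on $y$, so $F$ is a relation. By (c) we get $\int\Real w(0)\,d\mu=0$.

The function $t\mapsto\scal{e^{itZ/2}}{w(t)}$ therefore vanishes at zero. It is smooth near zero by (iii) and the moment assumption. After multiplication by a smooth cutoff, it is the Fourier transform of a Schwartz function with integral zero, which defines a balanced measure. Decrease $\delta$ accordingly, and apply Lemma~\ref{lem:rule} and then Theorem~\ref{thm:pure}.

\emph{(b) implies (d)} trivially.

\emph{(d) implies (e).} Let $F$ be a relation of order $n=n_K$, and evaluate it at $x=X$ and $y=\hY$. Equality of the risks gives $\E F(\hY)=0$. DP gives $\E[F(\hY)-F(0)]=0$, since the non-constant coefficients of $F$ lie in $V$. Hence $\int F(0)\,d\mu=0$.

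\emph{(e) implies (c).} Put $d=\dim V$. We show that every relation with $v_n\ne0$ satisfies
\begin{equation}\label{eq:degree}
2n+d-1\le d^2 .
\end{equation}
Since $d^2-d$ is even and $d\le K-1$, this gives $n\le n_K$, so $(\mathrm C_{n_K})$ covers all relations. The argument is a Wronskian count of the kind used in Pad\'e approximation.

Because $Z$ has no atoms, $P(Z)\ne0$ almost everywhere for every non-zero polynomial $P$. Thus $\R[Z]V$ is a finitely generated torsion-free module over $\R[z]$, and so it is isomorphic to some $\R[z]^m$. Compose the isomorphism with $(Q_1,\dots,Q_m)\mapsto\sum_lz^{lJ}Q_l$, where $J$ exceeds all degrees occurring in the image of $V$. The resulting map is $\R[z]$-linear and injective on $V$. Applying it to the coefficients of \eqref{eq:series}, we may assume that $V$ is a $d$-dimensional space of polynomials in $z$ and that
\[
e^{-tz}v(t)=u(t)+O(t^{2n}),\qquad u,v\in V[t],\quad v(0)\ne0 .
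\]

Complete $P_1=v(0)$ to a basis $P_1,\dots,P_d$ of $V$. Choose $z_0$ at which the Wronskian $\Wr(P_1,\dots,P_d)$ is non-zero. Near $z_0$ there is a monic linear differential operator $L$ in $z$, of order $d$ and with analytic coefficients, which annihilates $V$. For $P\in V$, the function $L_tP=e^{tz}L(e^{-tz}P)$ is a polynomial in $t$ with leading term $(-t)^dP$. Therefore
\[
\Delta(t)=\Wr(L_tP_1,\dots,L_tP_d)(z_0)
\]
is a polynomial of degree exactly $d^2$.

On the other hand, each $L_tP_j$ is divisible by $t$, because $LP_j=0$. Likewise $L_tv(t)$ is divisible by $t^{2n}$, because $Lu(t)=0$. The coordinate of $v(t)$ on $P_1$ is $1+O(t)$, so
\[
(1+O(t))\,\Delta(t)=\Wr\big(L_tv(t),L_tP_2,\dots,L_tP_d\big)(z_0)=O(t^{2n+d-1}).
\]
A non-zero polynomial vanishes to an order at most its degree. This proves \eqref{eq:degree}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
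For $f\in L^2(\mu)$ satisfying DP, expanding the square shows that EGWR is equivalent to
\begin{equation}\label{eq:linear}
\int fZv\,d\mu=\frac12\int Z^2v\,d\mu\qquad\text{for all }v\in V .
\end{equation}
If $Zv\in V$, the left side vanishes by DP. So $(\mathrm C_1)$ is necessary.

Conversely, under $(\mathrm C_1)$ the linear form $u+Zv\mapsto\frac12\int Z^2v\,d\mu$, for $u,v\in V$, is well defined on the finite-dimensional space $V+ZV\subset L^1(\mu)$. By the Hahn--Banach theorem it is represented by some $h\in L^\infty(\mu)$. Take $c>\|h\|_\infty$ and put $\theta=(1+h/c)/2$.

The theorem of \citet{lyapunov} states the following. If $\mu$ has no atoms, $0\le\theta\le1$ is measurable and $\mathcal G\subset L^1(\mu)$ is finite-dimensional, then some measurable set $A$ satisfies $\int_Ag\,d\mu=\int\theta g\,d\mu$ for all $g\in\mathcal G$. Apply it with $\mathcal G=\R+V+ZV$, and put $f=c(2\ind_A-1)$. Then $\int fg\,d\mu=\int hg\,d\mu$ for $g\in\mathcal G$. So $f$ satisfies \eqref{eq:linear} and has equal group means. Since $f$ takes two values, it satisfies DP. It is non-constant because $0<\mu(A)<1$.
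\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Applied to a fair $\hY$ with $r=2$, Theorem~\ref{thm:pure} gives a fair $f$ with $\risk(f)=\risk(\hY)+\E\xi^2\le\risk(\hY)+\varepsilon$. So the two infima agree. The finiteness claim follows from Theorem~\ref{thm:exist}.

The rest is a standard duality argument. The affine functional $\risk$ is lower semicontinuous. This is clear when $Z$ is continuous, and replacing $Z$ by a continuous $Z'$ changes $\risk^{1/2}$ by at most $\|Z-Z'\|_{L^2(\mu)}$. The sets $\{\risk\le c\}$ are tight by Chebyshev's inequality, hence compact. By Lemma~\ref{lem:fourier}, fairness is the vanishing of all the functionals
\[
\pi\mapsto\int(\rho_s-1)\,e\,d\pi,\qquad e\in\{\cos(ty),\ \sin(ty),\ \cos(t(y-Z))\},\quad t\in\R,\quad 1\le s\le K.
\]
They are continuous by \eqref{eq:cont}. So $\risk^*$ is attained when it is finite.

The sum over $s$ in the dual formula has mean zero under any fair predictor. Hence the supremum is at most $\risk^*$. It is non-negative, as the choice $a_s=b_s=0$ shows.

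Now let $0\le c<\risk^*$. By compactness, finitely many of the functionals above have no common zero on $\{\risk\le c\}$. Collect them in a vector $\Lambda$. The set $\{(\Lambda(\pi),z):\risk(\pi)\le z<\infty\}$ is convex and closed, and it does not contain $(0,c)$. Strict separation gives a vector $\lambda$ and numbers $\lambda_0\ge0$ and $\gamma>0$ such that
\[
\lambda\cdot\Lambda(\pi)+\lambda_0\risk(\pi)\ge\lambda_0c+\gamma\qquad\text{whenever }\risk(\pi)<\infty .
\]
Put $\lambda'=\lambda/\lambda_0$ if $\lambda_0>0$, and $\lambda'=c\lambda/\gamma$ otherwise. In both cases $\risk+\lambda'\cdot\Lambda\ge c$.

The left side is the integral against $\pi$ of the expression in braces in the theorem, for certain trigonometric polynomials $a_s$ and $b_s$. That expression is continuous in $y$, so it has a measurable rational-valued $\varepsilon$-minimizer $y=f(x)$. This $f$ has finite risk, because the sum over $s$ is bounded. Apply the inequality to $f$ and let $\varepsilon\to0$. The supremum is thus at least $c$. Letting $c\uparrow\risk^*$ completes the proof.
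\end{proof}

\end{document}
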